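\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newcommand{\I}{\mathcal{I}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\MP}{\mathcal{MP}_N}
\newcommand{\Bool}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\Comp}{\mathrm{Comp}}

\begin{document}
\title{Formulas, primes, and the consensus power of colorless tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The equality negation task is weak in two known senses: no positive epistemic
formula about the inputs witnesses its unsolvability, and it cannot be used to
solve consensus. We ask whether these are the same phenomenon. For all finite
two-process tasks specified in dynamic epistemic logic, we show that the first
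property implies the second, and that they are equivalent when outputs are
binary. With more outputs, a task can also fail to solve consensus because a
certain linear system has a solution modulo a prime. Our main theorem says that
there is no third reason, for a class of tasks that includes all finite
colorless tasks. Consequently, a finite set of finite colorless tasks, used as
black boxes together with registers, has consensus number $1$ or $\infty$, and
one can decide which in polynomial time. For arbitrary two-process tasks we
obtain a necessary and a sufficient condition, which do not coincide.
\end{abstract}

\section{Introduction}

\subsubsection{Background.}
A task that cannot be solved wait-free with read/write registers can still be
given to the processes as a black box. The first question about such a box is
whether it lets them solve consensus~\cite{Herlihy91}. Decidable criteria are
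known for several classes of finite \emph{deterministic} objects:
read-modify-write and readable types~\cite{Ruppert00}, and one-shot
types~\cite{HR00}. A task is usually nondeterministic, since an adversary
chooses among the allowed outputs. Lo and Hadzilacos~\cite{LH00} showed that
nondeterministic objects which do not solve consensus separately may solve it
together. So a criterion for tasks has to account for protocols that combine
many boxes.

The construction of~\cite{LH00} rests on \emph{equality negation}. Two
processes receive inputs in $\{0,1,2\}$, and must output equal bits exactly
when their inputs differ. Registers do not solve this task, and this task does
not solve consensus.

\subsubsection{Motivation.}
In the dynamic epistemic logic (DEL) framework of~\cite{GLR18}, unsolvability
is proved by exhibiting a positive formula that holds in the output model and
fails in the protocol model. Consensus has such a formula. Goubault, Lazi\'c,
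Ledent and Rajsbaum~\cite{GLLR19} proved that equality negation has none, and
pointed out, alongside, that it is weaker than consensus. The logical result
was later extended to covering tasks~\cite{DGLLR21}, and Hoshino~\cite{Hoshino22}
characterized the existence of a formula by means of simulations. These works
consider a task as a problem to be solved. We ask what the missing formula says
about the task as a resource: \emph{does a task fail to solve consensus exactly
when no formula explains its unsolvability?}

\subsubsection{Contributions.}
We attach to every finite two-process task a system of linear equations, whose
unknowns are weights on the solo outputs. The \emph{spectrum} of the task
records whether the system is solvable over the Boolean semiring, and for which
primes $p$ it is solvable modulo $p$. Boolean solvability amounts to the
absence of a formula. We prove the following.
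\begin{itemize}
\item Tasks whose spectra have a common element do not solve consensus, even
together. In particular, a missing formula always implies that the task does
not solve consensus.
\item The converse holds for finite sets of \emph{sharp} tasks, a class that
includes the colorless tasks and the tasks with binary outputs: if the spectra
have no common element, there is a consensus protocol. This is the main result.
The condition can be tested in polynomial time.
\item For colorless tasks the protocol works for any number of processes, so
the criterion gives the exact consensus number. By contrast, whether registers
solve a colorless task is undecidable for three processes~\cite{GK99,HR97}.
\end{itemize}
Our question thus has a positive answer for binary outputs. We show that it has
a negative one with three solo outputs per input. Equality negation has
everything in its spectrum except the prime $2$, and this determines exactly
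which sharp tasks boost it to consensus.

Some ideas come from elsewhere. Our weights are a version of the
semiring-valued no-signalling models of Abramsky and
Brandenburger~\cite{AB11}. Indeed, equality negation restricted to the inputs
$\{0,1\}\times\{0,2\}$ is, up to relabeling, the constraint of the
Popescu--Rohrlich box~\cite{PR94}. The alternative between Boolean and modular
weights is suggested by Kearnes's classification of the minimal varieties of
idempotent algebras with commuting operations~\cite{Kearnes96}. That theorem
does not apply here, because a process can use each box only once and different
copies of a box are different operations, so we give a direct proof. It uses an
Eckmann--Hilton argument~\cite{EH62}, and a passage to formal sums in the
spirit of~\cite{KS98}.

\subsubsection{Organization.}
Section~\ref{sec:prelim} defines the model and the spectrum.
Section~\ref{sec:weak} proves the impossibility result, and
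Section~\ref{sec:strong} its converse. Section~\ref{sec:back} returns to
formulas and to equality negation. The Appendix contains two routine proofs,
and an example showing that sharpness cannot be dropped.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tasks as black boxes}

The two processes are $B$ and $W$. A \emph{task} is a triple
$\T=(\I,\O,\Delta)$. Here $\I$ and $\O$ are finite nonempty graphs without
isolated vertices, in which every edge has one endpoint of color $B$ and one of
color $W$. For an edge $e$ of $\I$, $\Delta(e)$ is a subgraph of $\O$ without
isolated vertices. For a vertex $v$ of $\I$, $\Delta(v)$ is a nonempty set of
vertices of the color of $v$, contained in $\Delta(e)$ for every $e\ni v$. Its
elements are the \emph{solo outputs} of $v$. As in the theory of read/write
solvability~\cite{BMZ90}, connectivity is what matters. We write $\Comp(e)$ for
the set of connected components of $\Delta(e)$, and $[a]_e$ for the component
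of $a$.

Each process may invoke a \emph{copy} of $\T$ at most once, with an input
vertex of its own color. If both do, the protocol must ensure that their inputs
form an edge $e$. Invocations are wait-free. A process with input $v$ that
returns before the other one invokes receives an element of $\Delta(v)$.
Otherwise it receives a vertex of $\Delta(e)$ of its color, and two responses
always form an edge of $\Delta(e)$. An adversary chooses the schedule and the
responses. A set $\cS$ of tasks \emph{solves} a task $\T'$ if some
deterministic wait-free protocol, using registers and any number of copies of
members of $\cS$, meets this specification for $\T'$. A finite set of tasks has
the same power as its disjoint union.

A \emph{colorless task}~\cite{HKR13} consists of finite simplicial complexes
$\I^*,\O^*$ and a monotone map $\Delta^*$ from simplices of $\I^*$ to nonempty
subcomplexes of $\O^*$. Any number of processes may invoke a copy, once each.
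At every moment, the set $\sigma$ of submitted values must be a simplex of
$\I^*$, and the responses given so far form a simplex of $\Delta^*(\sigma)$.
For two processes this is a task as above. Its input edges are the
$e=\{(B,x),(W,y)\}$ with $\{x,y\}\in\I^*$, where $x=y$ is allowed, and
$\Comp(e)$ is identified with the set of components of $\Delta^*(\{x,y\})$. The
\emph{consensus number} of a set of colorless tasks is the supremum of the
numbers of processes for which it solves binary consensus.

\begin{definition}
A task is \emph{sharp} if every input vertex $v$ lies in an edge $e_v$ with the
following property: two solo outputs of $v$ that are connected in $\Delta(e_v)$
are connected in $\Delta(e)$ for all $e\ni v$.
\end{definition}

Colorless tasks are sharp: for $v=(P,x)$, take $e_v=\{(B,x),(W,x)\}$. Tasks
with $|\Delta(v)|\le2$ for all $v$ are sharp: take an edge that separates the
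two solo outputs, if there is one. Covering tasks, where each $\Delta(e)$ is a
disjoint union of edges, are sharp too.

\subsection{Weightings and the spectrum}

Let $R$ be a commutative semiring with $0\ne1$. We mostly use the fields $\F_p$
and the Boolean semiring $\Bool=\{0,1\}$, where $1+1=1$. For a function $\nu$
with values in $R$, $\nu(U)$ denotes its sum over the elements of $U$ at which
it is defined.

\begin{definition}
An \emph{$R$-weighting} of $\T$ is a family of maps $\nu_v:\Delta(v)\to R$, one
for each input vertex, such that
\[
\nu_v(\Delta(v))=1,\qquad\text{and}\qquad \nu_u(c)=\nu_v(c)
\ \text{ for all } e=\{u,v\}\in\I,\ c\in\Comp(e).
\]
Let $\Omega=\{\Bool\}\cup\{2,3,5,\dots\}$. The \emph{spectrum}
$\Spec(\T)\subseteq\Omega$ contains $\Bool$ if $\T$ has a $\Bool$-weighting,
and contains the prime $p$ if $\T$ has an $\F_p$-weighting.
\end{definition}

The spectrum of a disjoint union is the intersection of the spectra. Consensus
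has no weighting: on the inputs $(B,0),(W,1)$, the component ``both decide
$0$'' has weight $1$ for $B$ and weight $0$ for $W$. For equality negation, the
edges with distinct inputs form a cycle through all input vertices, so
$\nu_v(0)$ and $\nu_v(1)$ do not depend on $v$. The other edges require
$\nu_v(0)=\nu_v(1)$. A weighting is therefore a solution of $r+r=1$, and the
spectrum is $\Omega\setminus\{2\}$.

\begin{lemma}\label{lem:compute}
The spectrum of a task is finite or cofinite in $\Omega$. Whether it is empty
can be decided in time polynomial in the size of the explicitly given task.
\end{lemma}

The proof is in Appendix~\ref{app:compute}.

\subsection{Logical obstructions}

We follow~\cite{GLLR19}. There is one atomic proposition for each input vertex.
The worlds of the output model $\I[\T]$ are the pairs $\{(u,a),(v,b)\}$, where
$e=\{u,v\}$ is an input edge, $\{a,b\}$ is an edge of $\Delta(e)$, and colors
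match. The protocol model $\I[\MP]$, for $N$ layers of message passing, is
obtained by subdividing each input edge into $3^N$ edges, which are its worlds.
In both models, a world over $e$ satisfies just the atoms of the endpoints of
$e$. We write $X\sim_P Y$ if the worlds $X,Y$ share their vertex of color $P$.
The formula $K_P\varphi$ holds at $X$ if $\varphi$ holds at all $Y\sim_P X$.

\emph{Positive} formulas are built from atoms and negated atoms with
$\wedge,\vee,K_B,K_W$. A task is \emph{obstructed} if, for every $N$, some
positive formula is true in all worlds of $\I[\T]$ and false in some world of
$\I[\MP]$. Equality negation is not obstructed~\cite{GLLR19}.

A DEL specification mentions only the edges. Accordingly, we say that a task is
in \emph{DEL form} if $\Delta(v)$ consists of all the vertices of the color of
$v$ that belong to every $\Delta(e)$ with $e\ni v$. Equality negation and all
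colorless tasks are in DEL form. The next lemma is an application of Hoshino's
simulation technique~\cite{Hoshino22}, and is proved in
Appendix~\ref{app:logic}.

\begin{lemma}\label{lem:logic}
A task $\T$ in DEL form is obstructed if and only if $\Bool\notin\Spec(\T)$.
\end{lemma}

\section{Tasks that do not solve consensus}\label{sec:weak}

The following proof is a valency argument in which the valency of a
configuration is an $R$-valued distribution.

\begin{theorem}\label{thm:transfer}
If every task in $\cS$ has an $R$-weighting and $\cS$ solves $\T'$, then $\T'$
has an $R$-weighting. In particular, such a set $\cS$ does not solve consensus.
\end{theorem}

\begin{proof}
Fix the weightings and a protocol for $\T'=(\I',\O',\Delta')$. We consider only
executions made of the following atomic steps:
\begin{itemize}
\item a read or a write;
\item a \emph{first access} to a copy, which on input $v$ returns any
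$a\in\Delta(v)$;
\item a \emph{second access}, which returns a neighbor of the first response in
$\Delta(e)$, chosen by a fixed rule from $e$ and that response;
\item a \emph{joint access} by both processes, which returns any edge of
$\Delta(e)$.
\end{itemize}
By wait-freedom and K\"onig's lemma, the tree of these executions from an
initial configuration is finite.

For a configuration $C$ and a process $P$, we define a formal $R$-combination
$\rho_P(C)$ of output vertices by running $P$ alone. If $P$ has decided $d$,
then $\rho_P(C)=d$. If its next step is a first access with input $v$, then
$\rho_P(C)=\sum_a\nu_v(a)\rho_P(C_a)$, where $C_a$ is reached on response $a$.
Otherwise its next step leads to a single configuration $C'$, and
$\rho_P(C)=\rho_P(C')$. The coefficients of $\rho_P(C)$ sum to $1$. If $C$ is
initial, $\rho_P(C)$ depends only on the input $v'$ of $P$ and is supported on
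$\Delta'(v')$. We take it as $\nu'_{v'}$.

Fix an input edge $e'$ of $\T'$. Let $\bar\rho_P(C)$ be obtained from
$\rho_P(C)$ by replacing each output by its component in $\Delta'(e')$. It
suffices to prove that $\bar\rho_B(C)=\bar\rho_W(C)$ for every $C$ reachable
from $e'$. We use induction on the height of the tree below $C$, and write
$\bar\rho$ for the common value at later configurations.

If both processes have decided, their outputs are adjacent and the claim holds.
If only $Q$ has decided, no step changes $\rho_Q$. So $\bar\rho=\bar\rho_Q(C)$
at every successor of $C$, and the claim follows because weights sum to $1$.
Assume now that neither has decided.

\emph{Case 1: some process $P$ is about to read, to make a second access, or to
write a register that the other process $Q$ is also about to write.} This step
leads to a single configuration $C'$, and does not affect the solo runs of $Q$.
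Hence $\bar\rho_P(C)=\bar\rho(C')=\bar\rho_Q(C)$.

\emph{Case 2: the two next steps are writes or first accesses, on different
objects.} Let $\alpha$ and $\beta$ be the weights of their outcomes, a write
having one outcome of weight $1$. For outcomes $a,b$, both orders lead to the
same configuration $C_{ab}$. Then
\[
\bar\rho_B(C)=\sum_a\alpha(a)\,\bar\rho_W(C_a)
=\sum_{a,b}\alpha(a)\beta(b)\,\bar\rho(C_{ab}),
\]
and $\bar\rho_W(C)$ equals the same sum since $R$ is commutative.

\emph{Case 3: both are about to make a first access to the same copy.} Let $u$
and $v$ be the inputs of $B$ and $W$, and $e=\{u,v\}$. Let $C_{ab}$ be reached
by the joint access that returns the edge $\{a,b\}$. Neither process uses this
copy again, so $\rho_B(C_{ab})$ depends only on $a$, and $\rho_W(C_{ab})$ only
on $b$. Thus $\bar\rho(C_{ab})$ depends only on the component $c$ containing
$\{a,b\}$. Call it $g(c)$. If $B$ alone receives $a\in\Delta(u)$, its solo runs
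are those from $C_{ab}$, for any neighbor $b$ of $a$. The same holds for $W$.
Therefore
\[
\bar\rho_B(C)=\sum_c\nu_u(c)\,g(c)=\sum_c\nu_v(c)\,g(c)=\bar\rho_W(C).
\]
This completes the induction. \qed
\end{proof}

\section{Tasks that solve consensus}\label{sec:strong}

Fix a task $\T$. Assuming that it does not solve consensus, we will construct a
slightly weaker kind of weighting.

Let $e,e'$ be input edges, possibly equal, and let $U\subseteq\Comp(e)$ and
$U'\subseteq\Comp(e')$. We say that $(e,U)$ and $(e',U')$ are \emph{matched} if
there is $v\in e\cap e'$ such that $[a]_e\in U\iff[a]_{e'}\in U'$ for all
$a\in\Delta(v)$. A \emph{weak $R$-weighting} is a family of maps
$\mu_e:\Comp(e)\to R$, each of sum $1$, such that $\mu_e(U)=\mu_{e'}(U')$ for
all matched pairs.

\begin{lemma}\label{lem:sharp}
A sharp task that has a weak $R$-weighting has an $R$-weighting.
\end{lemma}

\begin{proof}
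For each $c\in\Comp(e_v)$ that meets $\Delta(v)$, give the weight
$\mu_{e_v}(c)$ to one solo output of $v$ in $c$, and $0$ to the others. This
defines $\nu_v$. Let $e\ni v$ and $c'\in\Comp(e)$, and let $U$ be the set of
components of $\Delta(e_v)$ that meet $c'\cap\Delta(v)$. By sharpness,
$(e_v,U)$ and $(e,\{c'\})$ are matched at $v$. So
$\nu_v(c')=\mu_{e_v}(U)=\mu_e(c')$. This value is the same for both endpoints
of $e$, and its sum over $c'$ is $1$. \qed
\end{proof}

\subsection{Protocols from rewriting}

We describe uses of $\T$ by decision trees. Take infinitely many variables, and
number the copies of $\T$ by \emph{indices} $i\in\mathbb N$. A \emph{term} is
either a variable, or an expression $e^i(t_c)_{c\in\Comp(e)}$, where $e$ is an
input edge and the $t_c$ are terms in which the index $i$ does not occur. So an
index occurs at most once on each branch. To \emph{evaluate} $e^i(t_c)_c$, a
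process invokes copy $i$ with its own endpoint of $e$, receives $a$, and
continues with $t_{[a]_e}$. Two processes that evaluate the same term reach the
same leaf.

A \emph{rewriting step} turns a term into another term by replacing one
subterm, in either direction, according to one of the following rules.
\begin{description}
\item[(I)] $e^i(t,\dots,t)\leftrightarrow t$.
\item[(C)] $e^i\bigl(e'^{\,j}(t_{c,c'})_{c'}\bigr)_c\leftrightarrow
e'^{\,j}\bigl(e^i(t_{c,c'})_{c}\bigr)_{c'}$.
\item[(S)] $e^i(t_c)_c\leftrightarrow e'^{\,i}(t'_{c'})_{c'}$, if there is
$v\in e\cap e'$ with $t_{[a]_e}=t'_{[a]_{e'}}$ for all $a\in\Delta(v)$.
\end{description}
We write $s\approx_0t$ if a finite sequence of steps leads from $s$ to $t$.

\begin{lemma}\label{lem:protocol}
If $x\approx_0y$ for distinct variables $x,y$, then $\T$ solves consensus. If
moreover $\T$ is colorless, it solves binary consensus for any number of
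processes.
\end{lemma}

\begin{proof}
In a sequence of steps from $x$ to $y$, replace $y$ by $1$ and every other
variable by $0$. We obtain terms $t_0=0,t_1,\dots,t_L=1$. \emph{Position}
$k\in\{1,\dots,L\}$ is in charge of $t_{k-1}$ and $t_k$, and is \emph{idle} if
these terms are equal. Odd positions have color $B$ and even positions have
color $W$. By repeating terms, we arrange that $L$ is even, that positions $1$
and $L$ are idle, that one of any two consecutive positions is idle, and that
each step (S) is at a position of the color of its vertex $v$.

The processes first run approximate agreement with registers~\cite{HKR13}. They
obtain consecutive positions, each of its own color. If it runs alone, $B$
obtains $1$ and $W$ obtains $L$. A process writes its position $k$ in a
register, and then evaluates $t_{k-1}$ and $t_k$ simultaneously. This is
unambiguous unless it reaches the rewritten subterm. There it acts as follows.
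\begin{itemize}
\item For (I), it invokes copy $i$ on $e$ and continues with $t$.
\item For (C), it invokes copy $i$ on $e$ and copy $j$ on $e'$, obtains
components $c,c'$, and continues with $t_{c,c'}$.
\item For (S), it invokes copy $i$ with $v$. If the response is in $\Delta(v)$,
the two terms prescribe the same continuation. If not, the other process has
invoked this copy, so it has already written its position $k'$. The process
reads $k'$ and continues as in $t_{\min(k,k')}$.
\end{itemize}
It returns the bit at the leaf that it reaches.

Let $t$ be the term shared by the two positions. Each process makes the
invocations prescribed by the evaluation of $t$, with two exceptions. In case
(C), two of them may be exchanged. In case (I), there may be an additional one,
to a copy that occurs on no branch of $t$ through that node. The other process
is then idle, and makes no additional invocation. By induction from the root of
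$t$, the inputs at each node reached form the edge written there, the responses
lie in one component, and the processes move to the same child. Hence all
invocations are legal and the returned bits are equal.

Running alone, $B$ returns $0$ and $W$ returns $1$. To solve consensus, the
processes write their proposals before starting, and decide that of $B$ on $0$
and that of $W$ on $1$.

Now let $\T$ be colorless, with any number of processes. Approximate agreement
gives positions that differ by at most one, all equal to $1$ if all proposals
are $0$, and all equal to $L$ if all proposals are $1$. Each process plays the
color of its position and decides the returned bit. If only one position is
taken, let $t$ be either of its terms. At a node with $e=\{(B,x),(W,y)\}$, all
submitted values are in $\{x,y\}$. So the responses form a simplex of
$\Delta^*(\{x,y\})$, and lie in one component. In case (S), a response that is
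not a solo output shows that a different value was submitted, so the other
position has been written. The same induction gives agreement, and validity
holds because $t_0=t_1=0$ and $t_{L-1}=t_L=1$. \qed
\end{proof}

\subsection{Maximal theories}

Two terms are \emph{disjoint} if they have no index in common. A \emph{copy} of
a term is its image under a permutation of the indices. The notation
$t(x_1,\dots,x_k)$ lists distinct variables, including all those of $t$. The
substitution $t(s_1,\dots,s_k)$ is a term whenever each $s_j$ is disjoint from
$t$. The $s_j$ need not be disjoint from one another.

\begin{definition}
A \emph{theory} is an equivalence relation $\approx$ on terms that contains the
rewriting steps and satisfies the following conditions.
\begin{enumerate}
\item[(a)] It is invariant under permutations of the indices.
\item[(b)] If $s(\bar x)\approx t(\bar x)$ and the terms $\bar r$ are disjoint
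from $s$ and $t$, then $s(\bar r)\approx t(\bar r)$.
\item[(c)] If $s_c\approx t_c$ for all $c$, and $i$ occurs in none of these
terms, then $e^i(s_c)_c\approx e^i(t_c)_c$.
\end{enumerate}
It is \emph{consistent} if $x\not\approx y$ for distinct variables $x,y$.
\end{definition}

The relation $\approx_0$ is a theory. To check (b) and (c), first rename the
indices that occur only in the intermediate terms of a rewriting sequence, so
that they avoid $\bar r$ or $i$. Then substitute throughout the sequence, or
rewrite the children one at a time.

In any theory, induction on terms extends (c) to substitution into an arbitrary
term. It also extends (I) and (C): for disjoint terms $t,t'$,
\begin{equation}\label{eq:IC}
t(x,\dots,x)\approx x,\qquad
t\bigl(t'(x_{jl})_l\bigr)_j\approx t'\bigl(t(x_{jl})_j\bigr)_l .
\end{equation}
The second identity says that a matrix can be evaluated by rows or by columns.

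Until the end of Section~\ref{sec:prime}, assume that $\approx_0$ is
consistent. The union of a chain of consistent theories is a consistent theory.
So by Zorn's lemma we can fix a \emph{maximal} consistent theory $\approx$. A
term $t(x;\bar z)$ \emph{depends on $x$} if
$t(x;\bar z)\not\approx t(y;\bar z)$, where $y$ is a new variable. Maximality
is used only in the next lemma.

\begin{lemma}\label{lem:cancel}
Suppose that $t(x;\bar z)$ depends on $x$. Let $s,s'$ be disjoint from $t$ and
contain none of the variables $\bar z$. If $t(s;\bar z)\approx t(s';\bar z)$,
then $s\approx s'$.
\end{lemma}

\begin{proof}
For arbitrary terms, put $s\approx's'$ if $t'(s;\bar w)\approx t'(s';\bar w)$,
where $t'$ is a copy of $t$ disjoint from $s,s'$, and $\bar w$ are distinct new
variables. By (a) and (b), the choice of $t'$ and $\bar w$ does not matter.
Choosing them new for all the terms involved, we see that $\approx'$ is an
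equivalence relation that contains $\approx$ and satisfies (a) and (b). It
satisfies (c) because, by~\eqref{eq:IC},
\[
t'\bigl(e^i(s_c)_c;\bar w\bigr)\approx e^i\bigl(t'(s_c;\bar w)\bigr)_c .
\]
It is consistent because $t$ depends on $x$. By maximality it equals $\approx$.
\qed
\end{proof}

\begin{lemma}\label{lem:null}
A term $t(x;z_1,\dots,z_k)$ depends on $x$ if and only if
$t(x;z,\dots,z)\not\approx z$.
\end{lemma}

\begin{proof}
If $t$ does not depend on $x$, then
$t(x;z,\dots,z)\approx t(z;z,\dots,z)\approx z$. Conversely, suppose that
$t(x;z,\dots,z)\approx z$. Take a disjoint copy $t'$ and new variables
$y,\bar w$. Using the hypothesis, then~\eqref{eq:IC}, then the hypothesis for
$t'$, we get
\begin{align*}
t'\bigl(t(x;\bar z);\bar w\bigr)
&\approx t'\bigl(t(x;\bar z);\,t(y;w_1,\dots,w_1),\dots,t(y;w_k,\dots,w_k)\bigr)\\
&\approx t\bigl(t'(x;y,\dots,y);\,t'(z_1;\bar w),\dots,t'(z_k;\bar w)\bigr)\\
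&\approx t\bigl(y;\,t'(z_1;\bar w),\dots,t'(z_k;\bar w)\bigr).
\end{align*}
The last term does not contain $x$. So
$t'(t(x;\bar z);\bar w)\approx t'(t(x';\bar z);\bar w)$ for a new variable
$x'$. If $t$ depended on $x$, Lemma~\ref{lem:cancel} applied to $t'$ would give
$t(x;\bar z)\approx t(x';\bar z)$, a contradiction. \qed
\end{proof}

We can now separate the two cases of the main theorem.

\begin{lemma}\label{lem:dichotomy}
Either $\T$ has a weak $\Bool$-weighting, or there is a term $q(x,y,z)$ that
depends on $x$ and on $y$, and satisfies $q(y,y,z)\approx z$.
\end{lemma}

\begin{proof}
Put $\mu_e(c)=1$ if the term $e^i(x_{c'})_{c'}$, with distinct variables,
depends on $x_c$, and $\mu_e(c)=0$ otherwise. Each $\mu_e$ takes the value $1$.
Otherwise, changing one argument at a time would give
$x\approx e^i(x,\dots,x)\approx e^i(y,\dots,y)\approx y$.

If $\mu$ is not a weak $\Bool$-weighting, there are matched pairs $(e,U)$ and
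$(e',U')$ such that $\mu_e(c)=1$ for some $c\in U$, while $\mu_{e'}$ vanishes
on $U'$. Let $q$ be the node $e^i$ with $x$ at $c$, with $y$ on
$U\setminus\{c\}$, and with $z$ elsewhere. By (S), $q(y,y,z)$ is equivalent to
the node $e'^{\,i}$ with $y$ on $U'$ and $z$ elsewhere. That node does not
depend on its arguments in $U'$, so $q(y,y,z)\approx z$.

Since $\mu_e(c)=1$, Lemma~\ref{lem:null} gives $q(x,z,z)\not\approx z$, and so
$q$ depends on $x$. If it did not depend on $y$, we would have
$q(x,z,z)\approx q(x,x,z)\approx z$. \qed
\end{proof}

\subsection{Finding the prime}\label{sec:prime}

Suppose that we are in the second case of Lemma~\ref{lem:dichotomy}. One should
think of $q(x,y,z)$ as $z+r(x-y)$, for a scalar $r\ne0$ that may vary with the
copy. We will use it to build an abelian group. The first step shows that two
arguments which cancel the same third argument are interchangeable.

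\begin{lemma}\label{lem:swap}
Suppose that $t(x_1,x_2,x_3;\bar z)$ depends on $x_1$, and that neither
$t(y,y,x;\bar z)$ nor $t(x,y,y;\bar z)$ depends on $y$. Then
$t(x_1,x_2,x_3;\bar z)\approx t(x_3,x_2,x_1;\bar z)$.
\end{lemma}

\begin{proof}
Let $d(x;\bar z)=t(x,x,x;\bar z)$, so that
$t(y,y,x;\bar z)\approx d(x;\bar z)\approx t(x,y,y;\bar z)$. In particular
$d(x;z,\dots,z)\approx t(x,z,z;z,\dots,z)$, and $d$ depends on $x$ by
Lemma~\ref{lem:null}. Let $t'$ be a copy of $t$ disjoint from $t$, let $d'$ be
the corresponding copy of $d$, and let $\bar w$ be new variables. Abbreviate
$d'(s;\bar w)$ by $\hat s$.

Consider a $3\times3$ matrix of variables, with rows $r_1,r_2,r_3$ and columns
$c_1,c_2,c_3$. Replacing each $w_l$ by $t(w_l,\dots,w_l)$ and
using~\eqref{eq:IC}, we get
\begin{multline*}
t'\bigl(t(r_1;\bar z),t(r_2;\bar z),t(r_3;\bar z);\bar w\bigr)\\
\approx t\bigl(t'(c_1;\bar w),t'(c_2;\bar w),t'(c_3;\bar w);
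\hat z_1,\dots,\hat z_k\bigr).
\end{multline*}
Apply this to the two matrices
\[
\begin{pmatrix}x_2&x_2&x_3\\x_2&x_2&x_2\\x_1&x_2&x_2\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}x_3&x_2&x_2\\x_2&x_2&x_2\\x_2&x_2&x_1\end{pmatrix}.
\]
In both, the rows evaluate to $d(x_3;\bar z),d(x_2;\bar z),d(x_1;\bar z)$. So
the two right-hand sides are equivalent, that is,
\[
t(\hat x_1,\hat x_2,\hat x_3;\hat z_1,\dots,\hat z_k)\approx
t(\hat x_3,\hat x_2,\hat x_1;\hat z_1,\dots,\hat z_k).
\]
By~\eqref{eq:IC}, this says
$d'(t(x_1,x_2,x_3;\bar z);\bar w)\approx d'(t(x_3,x_2,x_1;\bar z);\bar w)$.
We cancel $d'$ by Lemma~\ref{lem:cancel}. \qed
\end{proof}

\begin{lemma}\label{lem:group}
There are an abelian group $G$ and a map $t\mapsto\|t\|$ from terms to $G$ such
that, for distinct variables $x,y$:
\begin{enumerate}
\item[(i)] $s\approx t$ implies $\|s\|=\|t\|$;
\item[(ii)] $\|x\|\ne\|y\|$;
\item[(iii)] $\|t(x,y,y)\|+\|t(y,x,y)\|=\|t(x,x,y)\|+\|t(y,y,y)\|$ for every
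term $t(x_1,x_2,x_3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define terms $h_n\bigl((x_\omega)_{\omega\in\{0,1\}^n};z\bigr)$, with one
argument for each vertex of the $n$-cube. The term $h_0$ is its one variable
$x_\omega$, and
\[
h_{n+1}=q'\bigl(h_n((x_{0\omega})_\omega;z),\ h_n((x_{1\omega})_\omega;z),\ z\bigr),
\]
where $q'$ is a copy of $q$ disjoint from $h_n$. These terms have three
properties.

\emph{(H1) If two adjacent vertices of the cube carry the same variable $y$,
both occurrences can be replaced by $z$.} By~\eqref{eq:IC}, $h_n$ is equivalent
to the complete ternary tree with one copy of $q$ per level, whose leaf
$\omega\in\{0,1,2\}^n$ is $x_\omega$ if $\omega\in\{0,1\}^n$ and is $z$
otherwise. By~\eqref{eq:IC} again, the levels can be permuted. Move to the
bottom the level at which the two vertices differ, and use
$q(y,y,z)\approx z\approx q(z,z,z)$.

\emph{(H2) The term $h_n$ depends on every $x_\omega$.} This holds for $n=0$ by
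consistency. Assume it for $n$, and let $r(x,z)$ be $h_n$ with $x$ at $\omega$
and $z$ elsewhere. Then $r$ depends on $x$ by Lemma~\ref{lem:null}. By
Lemma~\ref{lem:cancel}, so do $q'(r(x,z),w_1,w_2)$ and $q'(w_1,r(x,z),w_2)$. By
Lemma~\ref{lem:null}, neither $q'(r(x,z),z,z)$ nor $q'(z,r(x,z),z)$ is
equivalent to $z$. By the same lemma, $h_{n+1}$ depends on $x_{0\omega}$ and on
$x_{1\omega}$.

\emph{(H3) The arguments at vertices of the same parity can be permuted.} By
(H1) and (H2), Lemma~\ref{lem:swap} applies to every path of three vertices in
the cube. It exchanges two vertices at distance two, and these transpositions
generate all permutations of each parity class.

Let $F$ be the free abelian group on the set of terms, and let
$\xi=\sum_ja_j-\sum_lb_l\in F$, where the $a_j$ and $b_l$ are terms. Take $n$
large enough, a copy of $h_n$ disjoint from these terms, and a variable $z$
that does not occur in them. Define $h_n[\xi]$ by placing the $a_j$ at distinct
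even vertices, the $b_l$ at distinct odd vertices, and $z$ everywhere else. By
(H3), its class does not depend on the placement. By (H1) and (H3), its class
does not change if the same term is added to both lists.

Call $\xi$ \emph{null} if $h_n[\xi]\approx z$ for some $n$. By (a) and (b), this
does not depend on the copy or on $z$. The definition of $h_{n+1}$ gives
\[
h_{n+1}[\xi-\eta]\approx q'\bigl(h_n[\xi],h_n[\eta],z\bigr).
\]
Taking $\eta=0$, we see that $h_n[\xi]\approx z$ implies
$h_{n+1}[\xi]\approx z$. Taking $\xi$ and $\eta$ null, we then see that
$\xi-\eta$ is null. So the null elements form a subgroup. Let $G$ be the
quotient of $F$ by this subgroup, and $\|t\|$ the class of $t$.

For (i), $h_1[s-t]$ is $q'(s,t,z)\approx q'(t,t,z)\approx z$. For (ii), if
$h_n[x-y]\approx z$, then substituting $z$ for $y$ gives $h_n[x]\approx z$.
This contradicts (H2) and Lemma~\ref{lem:null}. For (iii), let
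$\xi=t(x,y,y)+t(y,x,y)-t(x,x,y)-t(y,y,y)$. Replace $z$ by $t(z,z,z)$ in
$h_2[\xi]$, and exchange $h_2$ and $t$ by~\eqref{eq:IC}. The result is
\[
t\bigl(h_2[x+y-x-y],\ h_2[y+x-x-y],\ h_2[y+y-y-y]\bigr)\approx t(z,z,z)\approx z,
\]
so $\xi$ is null. \qed
\end{proof}

\begin{lemma}\label{lem:prime}
In the second case of Lemma~\ref{lem:dichotomy}, $\T$ has a weak
$\F_p$-weighting for some prime~$p$.
\end{lemma}

\begin{proof}
In the free abelian group on the pairs $(e,c)$ with $c\in\Comp(e)$, write
$\langle e,U\rangle=\sum_{c\in U}(e,c)$. Let $M$ be the quotient by the
relations $\langle e,U\rangle=\langle e',U'\rangle$, imposed when the two pairs
are matched, and when $U=\Comp(e)$ and $U'=\Comp(e')$. Let $u\in M$ be the
common value of the $\langle e,\Comp(e)\rangle$. A homomorphism $M\to\F_p$ that
sends $u$ to $1$ is a weak $\F_p$-weighting, and there is one as soon as
$u\notin pM$.

We first show that $u^{\otimes n}\ne0$ in $M^{\otimes n}$ for every $n\ge1$.
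Let $\bar e=(e_1,\dots,e_n)$ and $Q\subseteq\prod_k\Comp(e_k)$. Let
$t_{\bar e,Q}$ be the complete tree whose nodes at level $k$ have edge $e_k$
and index $k$, with $x$ at the leaves in $Q$ and $y$ at the others. Put
\[
m(\bar e,Q)=\|t_{\bar e,Q}\|-\|y\|\in G.
\]
By Lemma~\ref{lem:group}(i) and (iii), $m(\bar e,\cdot)$ is additive on
disjoint sets. Consider the multilinear map that sends the generators
$(e_1,c_1),\dots,(e_n,c_n)$ to $m(\bar e,\{\bar c\})$. By additivity, it sends
$\langle e_1,U_1\rangle,\dots,\langle e_n,U_n\rangle$ to
$m(\bar e,U_1\times\dots\times U_n)$.

This map respects each relation $\langle e_k,U_k\rangle=\langle e',U'\rangle$
in each argument $k$. Indeed, move level $k$ to the bottom of the tree by (C).
A bottom node then carries either $y$ everywhere, or $x$ on $U_k$ and $y$
elsewhere. By (I) or (S), it can be replaced by the corresponding node for
$(e',U')$. Then move the level back. We thus obtain a homomorphism
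$M^{\otimes n}\to G$. It sends $u^{\otimes n}$ to $\|x\|-\|y\|\ne0$.

Now suppose that $u\in pM$ for every prime $p$. Write the finitely generated
group $M$ as a direct sum of groups $\Z$ and $\Z/p^k$. The coordinates of $u$
in the summands $\Z$ vanish, and each coordinate in a summand $\Z/p^k$ is a
multiple of $p$. Let $D$ be the product of the distinct primes that occur. Then
$u=Du'$ for a torsion element $u'$, and $D^nu'=0$ for large $n$. Hence
$u^{\otimes n}=(D^nu')\otimes u'\otimes\dots\otimes u'=0$, a contradiction.
\qed
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item A two-process task with no weak weighting over $\Bool$ or over any $\F_p$
solves consensus.
\item A finite set $\cS$ of sharp tasks solves two-process consensus if and
only if
\[
\bigcap_{\T\in\cS}\Spec(\T)=\emptyset .
\]
This condition can be decided in polynomial time.
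\item A finite set of colorless tasks has consensus number $\infty$ if this
intersection is empty, and consensus number $1$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\approx_0$ is consistent, Lemmas~\ref{lem:dichotomy} and~\ref{lem:prime}
give a weak weighting over $\Bool$ or over some $\F_p$. So under the hypothesis
of part~1 we have $x\approx_0y$, and Lemma~\ref{lem:protocol} applies.

For parts 2 and 3, replace $\cS$ by its disjoint union, which is again sharp,
respectively colorless. If its spectrum is nonempty, Theorem~\ref{thm:transfer}
rules out consensus for two processes, and hence for more. If its spectrum is
empty, Lemma~\ref{lem:sharp} shows that the hypothesis of part~1 holds. Then
$x\approx_0y$, and Lemma~\ref{lem:protocol} gives the required protocols. The
complexity bound is Lemma~\ref{lem:compute}. \qed
\end{proof}

\section{Formulas and equality negation revisited}\label{sec:back}

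\subsection{Tasks with a prescribed spectrum}

From a finite nonempty set $A$ and a list of pairs $(U,U')$ of subsets of $A$,
we build a colorless task. It has an input $*$, and $\Delta^*(*)$ is the
discrete set $A$. For each pair it has two further inputs $s,s'$, with discrete
output sets $\{0_s,1_s\}$ and $\{0_{s'},1_{s'}\}$, and three input edges
$\{*,s\}$, $\{*,s'\}$, $\{s,s'\}$. The image of an input edge is a graph on the
outputs of its two endpoints. For $\{*,s\}$, it joins $a\in A$ to $1_s$ if
$a\in U$, and to $0_s$ otherwise. For $\{*,s'\}$ it does the same with $U'$.
For $\{s,s'\}$ it joins equal bits.

In a weighting of this task, the edges with equal inputs force $B$ and $W$ to
use the same weights. The weights at $*$ determine all the others. So the
weightings correspond to the maps $\nu:A\to R$ such that, for all listed pairs,
\[
\nu(A)=1,\qquad \nu(U)=\nu(U'),\qquad \nu(A\setminus U)=\nu(A\setminus U').
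\]
We use the following instances, where $m\ge1$.
\begin{itemize}
\item The task $\mathcal C_m$ has $|A|=m$ and all pairs of singletons. Then
$\nu$ is constant, and the spectrum is $\{\Bool\}\cup\{p:p\nmid m\}$.
\item The task $\mathcal D_m$ is $\mathcal C_{2m+1}$ with one more pair, of
sizes $1$ and $m+1$. Its spectrum is $\{\Bool\}\cup\{p:p\mid m\}$.
\item The task $\mathcal M$ has $A=\{1,2,3\}$ and the pairs
$(\{1,2\},\emptyset)$ and $(\{2,3\},\emptyset)$. The weights must be
$(1,-1,1)$, so the spectrum is $\Omega\setminus\{\Bool\}$.
\item The task $\mathcal M_2$ is $\mathcal M$ with the additional pair
$(\{1,3\},\emptyset)$. Its spectrum is $\{2\}$.
\end{itemize}
Taking $\mathcal C_m$ or $\mathcal D_m$, and if necessary a disjoint union with
$\mathcal M$, we obtain every finite or cofinite subset of $\Omega$. By
Lemma~\ref{lem:compute}, these are all the possible spectra.

\subsection{What the missing formula means}

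We can now answer the question of the Introduction.

\begin{theorem}\label{thm:logic}
Consider finite two-process tasks in DEL form.
\begin{enumerate}
\item A set of tasks, none of which is obstructed, does not solve consensus.
\item A sharp task solves consensus if and only if it is obstructed and its
spectrum contains no prime.
\item A task with at most two solo outputs per input solves consensus if and
only if it is obstructed.
\item There is a colorless task with at most three solo outputs per input that
is obstructed and does not solve consensus.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts 1 and 2 follow from Lemma~\ref{lem:logic}, together with
Theorems~\ref{thm:transfer} and~\ref{thm:main} respectively. A task as in part~3
is sharp. Suppose that it has an $\F_p$-weighting $\nu$. A component that
contains all of $\Delta(v)$ has weight $1$, and any other contains at most one
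solo output of $v$. So $\nu_v(c)\ne0$ exactly when $c$ meets the support of
$\nu_v$, and the supports form a $\Bool$-weighting. Thus an obstructed task of
this kind has no prime in its spectrum, and part~2 applies. For part~4, take
$\mathcal M$. \qed
\end{proof}

Part~1 shows that the logical result of~\cite{GLLR19} implies, in the black-box
model, the result of~\cite{LH00} that equality negation does not solve
consensus. The spectrum also describes which weak sharp tasks become strong in
combination.

\begin{corollary}\label{cor:boost}
\begin{enumerate}
\item Let $\T$ be a sharp task that does not solve consensus. Then $\T$ and
equality negation together solve consensus if and only if $\Spec(\T)=\{2\}$.
\item For every $k\ge2$, there are $k$ colorless tasks that together have
consensus number $\infty$, while any $k-1$ of them have consensus number $1$.
\item For distinct primes $p,p'$, the task $\mathcal C_p$ does not solve
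$\mathcal C_{p'}$. Equality negation does not solve $\mathcal C_p$ for any odd
prime $p$.
\end{enumerate}
\end{corollary}

\begin{proof}
In part~1, $\Spec(\T)$ is nonempty by Theorem~\ref{thm:main}, and the condition
is that it be disjoint from $\Omega\setminus\{2\}$. For part~2, take distinct
primes $p_1,\dots,p_k$, and let the $i$-th task have spectrum
$\{p_j:j\ne i\}$. For part~3, Theorem~\ref{thm:transfer} gives
$\Spec(\T)\subseteq\Spec(\T')$ whenever $\T$ solves $\T'$. \qed
\end{proof}

\begin{example}
The protocol for equality negation and $\mathcal M_2$ is short. Let $f(x,y)$ be
a node of equality negation on the edge $\{(B,0),(W,1)\}$. Steps (S) around the
cycle $(B,0),(W,1),(B,2),(W,0)$ give $f(x,y)\approx_0f(y,x)$. Let $g$ be a node
of $\mathcal M_2$ on the edge $\{(B,*),(W,*)\}$, with another index. Steps (S)
around the cycles $(B,*),(W,s),(B,s'),(W,*)$, followed by (I), show that
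$g(x,y,y)$, $g(y,x,y)$ and $g(y,y,x)$ are all equivalent to $x$. Therefore
\begin{align*}
x&\approx_0 f\bigl(g(x,y,y),g(y,x,y)\bigr)
\approx_0 g\bigl(f(x,y),f(y,x),f(y,y)\bigr)\\
&\approx_0 g\bigl(f(x,y),f(x,y),y\bigr)\approx_0 y .
\end{align*}
Lemma~\ref{lem:protocol} turns this into a consensus protocol that uses one
copy of each task.
\end{example}

\section{Conclusion}

When the DEL method finds no formula for a two-process task, the failure
carries information: the task cannot solve consensus. For binary outputs the
converse holds. For sharp tasks, the only weakness that formulas miss is a
weighting modulo a prime.

Two questions remain. Our proof gives no bound on the size of the consensus
protocol, although one can be found by enumerating rewriting sequences. For
tasks that are not sharp, there is a gap between Theorem~\ref{thm:transfer} and
Theorem~\ref{thm:main}(1), and we do not know whether the ability to solve
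consensus is decidable.

\appendix

\section{Deferred proofs and a counterexample}

\subsection{Proof of Lemma~\ref{lem:compute}}\label{app:compute}

For $\Bool$ we use the arc consistency algorithm. Repeatedly delete a solo
output $a$ of $v$ if, for some edge $e=\{u,v\}$, the component $[a]_e$ contains
no remaining solo output of $u$. No element in the support of a
$\Bool$-weighting is ever deleted. If no set becomes empty, the remaining sets
are the supports of a $\Bool$-weighting.

The $\F_p$-weightings are the solutions modulo $p$ of a single integer linear
system of polynomial size. Its Smith normal form, computable in polynomial
time~\cite{KB79}, is a system of equations $d_ky_k=c_k$ in separate unknowns,
where some $d_k$ may be $0$. It is solvable modulo $p$ if and only if $p\mid
d_k$ implies $p\mid c_k$ for all $k$. Let $g$ be the gcd of the $c_k$ with
$d_k=0$, and $g=0$ if there are none. For $d_k\ne0$, let $d'_k$ be the largest
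divisor of $d_k$ coprime to $c_k$, and let $d'$ be the product of the $d'_k$.
The primes in the spectrum are those that divide $g$ and not $d'$.

If $g=0$, this set of primes is cofinite. Otherwise it is finite, and it is
nonempty exactly when the largest divisor of $g$ coprime to $d'$ exceeds $1$.
All these divisors are found by repeated gcd computations. \qed

\subsection{Proof of Lemma~\ref{lem:logic}}\label{app:logic}

Suppose that, for some $N$, every positive formula true throughout $\I[\T]$ is
true throughout $\I[\MP]$. For worlds $X$ of $\I[\MP]$ and $Y$ of $\I[\T]$,
write $X\preceq Y$ if every positive formula true at $Y$ is true at $X$. This
relation has three properties.
\begin{enumerate}
\item[(1)] If $X\preceq Y$, then $X$ and $Y$ lie over the same input edge.
\item[(2)] For every $X$ there is $Y$ with $X\preceq Y$.
\item[(3)] If $X\preceq Y$ and $X'\sim_PX$, there is $Y'\sim_PY$ with
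$X'\preceq Y'$.
\end{enumerate}
Property (1) follows by considering atoms. If (2) fails, choose for each $Y$ a
positive formula true at $Y$ and false at $X$. Their disjunction contradicts
the assumption. If (3) fails, choose for each $Y'\sim_PY$ a positive formula
true at $Y'$ and false at $X'$, and let $\psi$ be their disjunction. Then
$K_P\psi$ is true at $Y$ and false at $X$, a contradiction.

View each input vertex $v$ as a vertex of the subdivision. Let $S_v$ be the set
of outputs $a$ such that $X\preceq Y$ for some $X\ni v$ and $Y\ni(v,a)$. It is
nonempty by (1) and (2). Let $a\in S_v$ and $e=\{u,v\}$. Applying (3) and (1)
along the subdivision of $e$ gives a walk in $\Delta(e)$ from $a$ to an element
of $S_u$. In particular $a$ belongs to every $\Delta(e)$ with $e\ni v$, so
$a\in\Delta(v)$ because the task is in DEL form. Moreover $S_u$ and $S_v$ meet
the same components of $\Delta(e)$. So their indicator functions form a
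$\Bool$-weighting.

Conversely, let $S_v$ be the supports of a $\Bool$-weighting, and let $3^N$ be
at least the number of vertices of $\O$. For $e=\{u,v\}$, every element of
$S_v$ is joined to $S_u$ by a path of odd length in $\Delta(e)$. Going back and
forth on one edge, we lengthen it to a walk of exactly $3^N$ edges. Relate the
$k$-th edge of the subdivision of $e$ to the world given by the $k$-th edge of
any walk of this length between $S_u$ and $S_v$ in $\Delta(e)$, counting from
the end of color $B$.

This relation satisfies (1) and (2). It also satisfies (3). At an inner vertex
of a subdivided edge, keep the same walk. At an input vertex $v$, choose a walk
for the new edge that has the same endpoint in $S_v$. By induction on positive
formulas, using (1) and (3), truth passes from a world of $\I[\T]$ to the
related worlds of $\I[\MP]$. By (2), the task is not obstructed. \qed

\subsection{Sharpness cannot be dropped}

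Consider the following task. Process $B$ has a single input, and outputs some
$j\in\{1,2,3\}$. Process $W$ has an input $k\in\{1,2,3\}$, and must output $1$
if $j=k$ and $0$ otherwise. All three values are solo outputs of $B$, and the
only solo output of $W$ is $0$. For the input $k$, the edge ``$B$ outputs $k$
and $W$ outputs $1$'' is a component, and it forces the weight of $k$ to be
$0$. So the spectrum is empty.

Nevertheless, this task does not solve consensus. Given a consensus protocol,
define $\rho_B(C),\rho_W(C)\in\{0,1\}$ as in Theorem~\ref{thm:transfer}, except
that at a first access by $B$ we take the majority of the three values
$\rho_B(C_j)$. All other solo steps have a single outcome. We show by the same
induction that $\rho_B(C)=\rho_W(C)$.

Suppose that $B$ is about to make a first access. The solo run of $W$ from $C$
invokes that copy with at most one input $k$. For $j\ne k$, its solo run from
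$C_j$ is the same. So $\rho_B(C_j)=\rho_W(C_j)=\rho_W(C)$ for at least two
values of $j$, and $\rho_B(C)=\rho_W(C)$. In every other configuration each
next step has a single outcome, and the arguments for decided processes and for
Cases 1 and 2 apply unchanged.

In the initial configuration with proposals $0$ and $1$, validity requires
$\rho_B\ne\rho_W$. This is a contradiction.

\end{document}
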